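\documentclass[final,leqno]{siamltex}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\coker}{coker}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KK}{\mathbb{K}}

\title{When the Value Determines a Zero-Sum Stochastic Game}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether the value of a finite zero-sum stochastic game determines its rewards and transition probabilities. We compare a completely mixed game, having $N$ states and $m\times m$ actions in each, with all $N$-state games having no more actions. Games that differ by linear changes of mixed actions, or by transposition in some states, are identified. If $N\ge4$, $m\ge3$ or $N\ge6$, $m=2$, we prove that the value vector at a single rational discount factor determines a rational game among rational games, outside an exceptional set of density zero. So does the limiting average value together with the relative values. For real data off a hypersurface, the value of a single state on an interval of discount factors determines the game, up to relabelling the other states, if $N\ge4$, $m\ge2$, if $N=2$, $m\ge3$, or if $N=3$, $m=2$. For $N=3$, $m\ge3$ it leaves finitely many possibilities, and more than one if the interval is short.
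\end{abstract}

\begin{keywords}
Stochastic games, ordered field property, identifiability, algebraic conjugates, determinantal representations.
\end{keywords}

\begin{AMS} 91A15, 14M12, 12E25 \end{AMS}

\section{Introduction}

The value of a matrix game, whose existence goes back to von Neumann \cite{vN}, says very little about the matrix. By a theorem of Weyl \cite{Weyl} it lies in the ordered field generated by the entries. A rational matrix game is thus summarized by one rational number, which it shares with many unrelated games.

For the stochastic games of Shapley \cite{Shapley} this ordered field property fails over $\QQ$, and much work has gone into classes of games where it survives (see \cite{RF}). Avrachenkov, Ejov, Filar and Moghaddam \cite{AEFM} proved it for all games over the field $\mathbb F$ of real algebraic numbers. Starting from the coupled polynomial system of Szczechla et al.\ \cite{SCFV}, they obtained for each state $s$ a decoupled polynomial $g_s$ relating the discount factor to the value of that state. Bounds on the degree of the value appear in \cite{HKLMT,OB,AOB}. The numbers that are values of rational absorbing games are described in \cite{AC}, and the value functions of Markov decision processes in \cite{LSS}.

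In this paper we ask how much of the game can be recovered from the value, or from one decoupled polynomial. Neither rewards nor transitions are assumed known, and no strategies are observed. Some restrictions are natural. Unused actions leave no trace, so we consider completely mixed games. We compare them with games having the same number $N$ of states and no more actions. Finally, we identify games that differ by a linear change of mixed actions, or by transposing the data of a state.

Our first result is that the failure of the ordered field property over $\QQ$ is typically so complete that the value vector remembers the game. Suppose that each state has $m\times m$ actions, with $N\ge4$, $m\ge3$ or $N\ge6$, $m=2$. Outside a set of density zero, a rational game is determined among rational games by its value vector at \emph{one} rational discount factor (Theorem~\ref{one}). Thus $N$ numbers determine $N^2m^2$ data, up to the identifications above. The reason is that an irrational value brings its algebraic conjugates with it. Theorem~\ref{avg} is the limiting average analogue.

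Our second result concerns real data off a hypersurface, and the value of \emph{one} state as a function of the discount factor. If $m\ge2$, $N\ge2$ and $(N,m)\ne(2,2)$, this function determines the game up to relabelling the other states, except when $N=3$ and $m\ge3$. In that case there is a finite ambiguity, which cannot be removed on short intervals. Theorem~\ref{curve} proves this, and also allows unequal numbers of actions, at least three in each state, subject to a triangle inequality. Mixing is essential: for $m=1$ the function has $2N-1$ parameters, while the game has $N^2$.

We note that the identification results known to us for dynamic decision problems use richer observations. Rewards are recovered from regularized policies when transitions are known \cite{CCS}, and transitions are studied through state-action values \cite{Let} or optimal actions \cite{Batra} when rewards are known. The idea of reading a model off the poles of its continued output is familiar from Kalman's realization theory \cite{Kalman} and Fefferman's work on neural networks \cite{Fef}. The description of a stochastic game by matrix pencils is due to Attia and Oliu-Barton \cite{AOB}. The closest algebraic result is that of Reichstein and Vistoli \cite{RV}: a general determinantal hypersurface of dimension at least two has finitely many determinantal representations. It does not apply here, because one of our coefficient matrices has rank one. That feature lets us count the representations exactly, using the classical principle that a representation is determined by its kernel \cite{Beau,KV}.

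\section{Definitions and preliminaries of parametric matrix games}

Let $\one$ be the column of ones and $J=\one\one^T$. With an $m\times m$ matrix $A$ we associate
\[
F=\det A,\qquad y=\adj(A)\one,\qquad x^T=\one^T\adj(A),\qquad Q=\one^Ty=x^T\one .
\]
These quantities inherit any primes and subscripts of $A$. They satisfy
\begin{equation}\label{basic}
Ay=F\one,\qquad x^TA=F\one^T,\qquad \det(A-zJ)=F-zQ .
\end{equation}
If $Q\ne0$, put $\varphi=F/Q$, $\xi=x/Q$ and $\eta=y/Q$. Then $(\eta,\varphi)$ is the only solution of $A\eta=\varphi\one$, $\one^T\eta=1$, and similarly for $\xi$. Differentiation gives
\begin{equation}\label{diff}
d\varphi=\xi^T(dA)\eta .
\end{equation}

A real square matrix is a \emph{kernel} if $Q\ne0$ and $\xi,\eta\ge0$. Its value is then $\varphi$. By Shapley and Snow \cite{SS}, every matrix game has a submatrix that is a kernel with the same value. A kernel is \emph{completely mixed} if $\xi,\eta>0$; this agrees with the usual notion \cite{Kap}.

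A \emph{remixing} replaces $A$ by $UAV$, where $U,V$ are constant invertible matrices with $U\one=V^T\one=\one$. Thus the new actions are affine combinations of the old ones. Remixings form a group of dimension $2m(m-1)$. They fix $\varphi$ and replace $\xi^T,\eta$ by $\xi^TU^{-1},V^{-1}\eta$. Transposition also fixes $\varphi$, and exchanges $\xi$ and $\eta$. We call $A'$ \emph{equivalent} to $A$ if it is a remixing of $A$ or of $A^T$.

Let $S$ be the ring of complex polynomials in $N\ge2$ variables $w$, and $S_d$ the space of forms of degree $d$. An \emph{$m$-pencil} is an $m\times m$ matrix over $S_1$. Let $\mathcal D_m\subset\PP(S_m\oplus S_{m-1})$ be the closure of the set of points $[F:Q]$ arising from $m$-pencils. It is irreducible and defined over $\QQ$.

A statement about \emph{general} pencils is one that holds on a nonempty Zariski open set. Our open conditions are invariant under automorphisms of $\CC$, so these sets can be taken to be defined over $\QQ$.

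\begin{proposition}\label{pencil}
Let $A$ be a general $m$-pencil, $m\ge2$, and consider all $m$-pencils $A'$ with $\varphi'=\varphi$.
\begin{enumerate}
\item[(a)] If $N\ne3$, they are all equivalent to $A$.
\item[(b)] If $N=3$, they form exactly $\nu(m)=\frac12\binom{m(m-1)}{m(m-1)/2}$ equivalence classes. If also $m\ge3$ and $A$ is real, at least two classes contain real pencils.
\end{enumerate}
Equivalences between real pencils among them are given by real matrices. Moreover, $\dim\mathcal D_m=Nm^2-2m(m-1)$.
\end{proposition}

\begin{proof}
The forms $F,Q$ are coprime, since this is so for a diagonal pencil with pairwise nonproportional entries. Hence $\varphi'=\varphi$ means that $[F':Q']=[F:Q]$.

Let $B'$ be the $(m-1)\times m$ matrix obtained by subtracting the first row of $A'$ from the other rows. By Cramer's rule, the entries of $y'$ are the signed maximal minors of $B'$. The ideal $(y')$ that they generate contains $F$ and $Q$, so it has codimension two. By the Hilbert--Burch theorem \cite[Theorem 20.15]{Eis}, the rows of $B'$ freely generate the relations among the entries of $y'$. It follows that these entries are linearly independent over $\CC$, and that $(y')$ is unmixed of degree $\binom m2$. The same holds for $x'$.

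We claim that the ordered pair of ideals $(x'),(y')$ determines $A'$ up to a unique remixing. Let $A''$ have the same function $\varphi$ and the same ideals. The entries of $\eta'$ and those of $\eta''$ are two bases of one vector space, each with sum $1$, and likewise for $\xi',\xi''$. So exactly one remixing of $A''$ achieves $\xi''=\xi'$ and $\eta''=\eta'$, and it is real if both pencils are real. After it, $E=A''-A'$ satisfies $Ey'=0$ and $x'^TE=0$. The first equation gives $E=LB'$ with $L$ constant. Since $B'$ has rank $m-1$, the second gives $x'^TL=0$. Hence $L=0$, proving the claim.

At a zero of $F$ the matrix $\adj(A')$ has rank at most one, so that $y'x'^T=Q'\adj(A')$ there. Consequently
\begin{equation}\label{split}
\{F=Q=0\}=\{x'=0\}\cup\{y'=0\}.
\end{equation}

If $N=2$, then $\dim S_{m-1}=m$, so both ideals are generated by $S_{m-1}$ and the claim gives (a). Let $N\ge4$. The $(m-1)\times m$ matrices of deficient rank form an irreducible variety of codimension two. By Bertini's theorem and unmixedness, $(x)$ and $(y)$ are therefore prime. By (\ref{split}), the minimal primes of $(x')$ and $(y')$ are, taken together, exactly $(x)$ and $(y)$. All four ideals are unmixed of the same degree, so $\{(x'),(y')\}=\{(x),(y)\}$. This proves (a).

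Let $N=3$. By Bertini's theorem, $x=0$ and $y=0$ define sets $Z_x,Z_y\subset\PP^2$ of $\binom m2$ distinct points each. These sets are disjoint, since in the space of matrices $x=0$ and $y=0$ are distinct irreducible varieties of codimension two. By B\'ezout's theorem the curves $F=0$ and $Q=0$ meet transversally in these $m(m-1)$ points. Hence $(y')$ is the ideal of one half of the points, and $(x')$ is the ideal of the other half. There are thus at most $\nu(m)$ classes.

For every $N$, a general fibre of $A\mapsto[F:Q]$ is now a finite union of free orbits of the remixing group. This gives $\dim\mathcal D_m$. For $N=3$ the dimension is $m^2+2m$, so $\mathcal D_m$ is all of $\PP(S_m\oplus S_{m-1})$. The monodromy group of the intersection points of two general plane curves is the full symmetric group, by the uniform position theorem \cite[Chapter III]{ACGH}. So the pairs consisting of a general $[F:Q]$ and a half of the intersection form an irreducible variety. The map $A\mapsto([F:Q],Z_y)$ dominates it, and therefore every half occurs when $A$ is general.

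Finally, let $A$ be real and $m\ge3$. Each of $Z_x,Z_y$ is invariant under complex conjugation and has at least three points, so it contains an invariant pair of points. Exchanging these pairs gives a new splitting into invariant halves. Let $A'$ realize it. The spans of the entries of $\xi'$ and of $\eta'$ are invariant and contain $1$, so after a remixing $\xi'$ and $\eta'$ are real. Then $A'$ and its conjugate have the same $\varphi,\xi',\eta'$, and they coincide by the proof of the claim.
\end{proof}

We also need two standard tools.

\begin{lemma}\label{trans}
Let $X$ be a smooth variety of dimension at most $k+2$, with a morphism $w:X\to\CC^N\setminus\{0\}$ and regular functions $z_1,\dots,z_k$. For general pencils $A_1,\dots,A_k$ of sizes at least two, the equations $F_s(w)=z_sQ_s(w)$ define a smooth subscheme of pure codimension $k$, possibly empty. So do the equations $Q_s(w)=0$.
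\end{lemma}

\begin{proof}
The tuple $(A_s(w)-z_sJ)_s$ is a submersive function of the pencils. For general pencils it is therefore transverse, as a function on $X$, to the strata defined by the ranks. Corank one has codimension one, and higher corank has codimension at least four. So all matrices have corank one at each solution, and the first assertion follows from (\ref{basic}). The second follows in the same way, because $Q$ is the determinant of the general pencil $(A_{ij}-A_{i1}-A_{1j}+A_{11})_{i,j\ge2}$.
\end{proof}

We apply this lemma to varieties over $\PP^{N-1}$ by working in the standard charts.

\begin{lemma}\label{CM}
Let $M$ be a homogeneous $\rho\times N$ matrix over $S$, where $2\le\rho\le N$. Suppose that its ideal $I$ of maximal minors defines a nonempty scheme $Y\subset\PP^{N-1}$ of dimension at most $\rho-2$.
\begin{enumerate}
\item[(a)] Both $S/I$ and $\coker M$ are Cohen--Macaulay of dimension $\rho-1$.
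\item[(b)] Suppose also that $Y$ is reduced and $M$ has rank $\rho-1$ along $Y$. If a homogeneous vector $f\in S^\rho$ lies in the column space of $M$ at a dense set of points of $Y$, then $f$ is an $S$-linear combination of the columns.
\end{enumerate}
\end{lemma}

\begin{proof}
The ideal $I$ has the largest possible codimension $N-\rho+1$. So the Eagon--Northcott and Buchsbaum--Rim complexes are free resolutions of that length \cite[Theorem A2.10]{Eis}, which gives (a). In particular, the associated primes of $\coker M$ are the minimal primes $\mathfrak p$ of $I$. Under the hypotheses of (b), $(\coker M)_{\mathfrak p}\cong(S/I)_{\mathfrak p}$ is the residue field, and the class of $f$ in it is zero. An element that vanishes at all associated primes is zero.
\end{proof}

\section{Discounted stochastic games}

\subsection{Definitions and preliminaries}

A stochastic game $\Gamma$ has states $1,\dots,N$, where $N\ge2$. State $s$ has a reward matrix $R(s)$ and transition matrices $P(s,t)=(p(t|s,i,j))_{i,j}$, indexed by the actions $i,j$ of the two players. For $\beta\in(0,1)$, the normalized value vector $\mathbf v(\beta)$ is the unique solution of Shapley's equations \cite{Shapley}
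\[
v_s=\val\Big[(1-\beta)R(s)+\beta\sum_t v_tP(s,t)\Big],\qquad s=1,\dots,N .
\]
We change variables by setting
\[
\lambda=1/\beta,\qquad u=v_1,\qquad w_0=1,\qquad w_t=\frac{\beta}{1-\beta}(v_t-v_1)\quad(1\le t\le N).
\]
From now on $S=\CC[w_0,w_2,\dots,w_N]$, and \emph{the symbol $w_1$ stands for zero}. With
\[
A_s(w)=w_0R(s)+\sum_{t\ge2}w_tP(s,t),
\]
Shapley's equations become
\begin{equation}\label{shap}
\val A_s(w)=u+\lambda w_s,\qquad s=1,\dots,N .
\end{equation}
Replace each $A_s$ by a submatrix that is a Shapley--Snow kernel at the solution. We obtain the coupled system of \cite{SCFV,AEFM} in the form
\begin{equation}\label{sys}
F_s(w)=(uw_0+\lambda w_s)Q_s(w),\qquad s=1,\dots,N .
\end{equation}
At the solution, the numbers $p_{st}=\xi_s^TP(s,t)\eta_s$ form a stochastic matrix, and (\ref{diff}) gives
\begin{equation}\label{grad}
\partial\varphi_s/\partial w_t=p_{st}\qquad(t\ge2).
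\end{equation}

A game has \emph{format} $(m_1,\dots,m_N)$ if state $s$ has $m_s\times m_s$ actions. We identify it with its tuple of pencils $A=(A_1,\dots,A_N)$, a real point of an affine space $\mathcal A$ of dimension $n=N\sum_s m_s^2$. Thus a \emph{general game} is one whose data avoid the zeros of a certain nonzero rational polynomial. We always include the condition that its transition probabilities be positive.

The game is \emph{completely mixed at} $\beta$ if all the matrices $A_s(w)$ in (\ref{shap}) are completely mixed. Such games are plentiful. If all transition probabilities are at least $\epsilon>0$, then $\val A_s(w)-\val R(s)$ lies between $(1-\epsilon)\min_{t\ge1}w_t$ and $(1-\epsilon)\max_{t\ge1}w_t$. By (\ref{shap}),
\begin{equation}\label{span}
\epsilon\Big(\max_{t\ge1} w_t-\min_{t\ge1} w_t\Big)\le\max_s\val R(s)-\min_s\val R(s).
\end{equation}
So the games with positive transitions and each $R(s)$ close enough to $m_s\Id$ are completely mixed at every $\beta$, and they contain an open set.

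Two games are \emph{equivalent} if their pencils are equivalent, state by state, through real matrices. The matrices $U,V$ of state $s$ act simultaneously on $R(s)$ and on all $P(s,t)$. If a game with positive transitions is completely mixed at $\beta$, then transpositions and remixings close to the identity produce games with the same solution of (\ref{shap}), at $\beta$ and nearby. The value cannot distinguish between these games.

\subsection{Rational games and a single discount factor}

Let $\Gamma$ and $\beta$ be rational. Any rational polynomial that vanishes at $\mathbf v(\beta)$ also vanishes at its conjugates. We show that there are usually enough conjugates to force the equations (\ref{sys}).

The exceptional games will form a \emph{thin} subset of $\mathcal A(\QQ)$ in the sense of Serre. We use three facts from \cite[Chapter 3]{Serre}. First, proper subvarieties and finite unions of thin sets are thin. Second, if an irreducible variety over $\QQ$ maps dominantly and generically finitely to $\mathcal A$, then outside a thin set the fibre of a rational point is a single Galois orbit. This is Hilbert's irreducibility theorem. Third, thin sets have density zero: among the rational points of height at most $H$ in a nonempty open subset of $\mathcal A(\mathbb R)$, the proportion lying in a given thin set tends to $0$ as $H\to\infty$.

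\begin{theorem}\label{one}
Let $N\ge4$ and $m\ge3$, or $N\ge6$ and $m=2$, and let $\beta\in(0,1)$ be rational. There is a thin set with the following property. Let $\Gamma$ be a rational game of format $(m,\dots,m)$ outside this set, completely mixed at $\beta$. Let $\Gamma'$ be any rational game with $N$ states and at most $m$ actions for each player in each state. If $\mathbf v'(\beta)=\mathbf v(\beta)$, then $\Gamma'$ is equivalent to $\Gamma$.
\end{theorem}

\begin{proof}
Put $G_s=F_s-\lambda w_sQ_s$, so that $(G_s,Q_s)$ is the pair of forms associated with the general pencil $A_s-\lambda w_sJ$. Let $M$ be the $2\times N$ matrix with columns $(G_s,Q_s)^T$, and let $Z\subset\PP^{N-1}$ be the scheme defined by its maximal minors.

\emph{Step 1: the conjugates of the value.} By Lemma~\ref{trans}, the forms $Q_s$ have no common zero in $\PP^{N-1}$. So $M$ has rank one along $Z$, and $Z$ is isomorphic to the scheme
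\[
\{[w:c]\in\PP^N:\ w\ne0,\ G_s(w)=cQ_s(w)\text{ for all }s\}.
\]
By the same lemma, this scheme is finite and reduced and does not meet $w_0=0$. Hence $Z$ is the set of complex solutions $(w,u)$ of (\ref{sys}) with $w_0=1$.

Consider the variety of all triples $(A,w,u)$ satisfying (\ref{sys}) with $w_0=1$. In place of $R(s)$, use the matrix $A_s(w)-(u+\lambda w_s)J$ as a coordinate. The equations then say just that these $N$ matrices are singular, so the variety is irreducible. Its general fibre $Z$ over $\mathcal A$ is finite, and it is nonempty because an open set of games is completely mixed. By Hilbert's theorem, outside a thin set $Z$ is a single Galois orbit. It is then the orbit of the solution of (\ref{shap}).

\emph{Step 2: the equations of $\Gamma'$.} Fix a state $s$, and let $A'_s$ be a $k\times k$ submatrix of the pencil of $\Gamma'$ that is a Shapley--Snow kernel at this common solution. The rational equation $G'_s=uQ'_s$ holds at one point of $Z$, hence at all of them. By Lemma~\ref{CM},
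\[
(G'_s,Q'_s)=\sum_t h_t(G_t,Q_t),\qquad h_t\in S_{k-m}.
\]
Since $Q'_s\ne0$ and $k\le m$, we have $k=m$ and the $h_t$ are constants. In particular the kernel is the whole matrix.

\emph{Step 3: only one $h_t$ is nonzero.} We use the trisecant lemma \cite[Proposition 2.6]{CC}. It states that if an irreducible projective variety lies in no hyperplane and has codimension at least $N$, then the span of $N$ general points of the variety contains no other point of it.

The pencil $\ell\,\Id+\ell'J$ has $F=\ell^{m-1}(\ell+m\ell')$ and $Q=m\ell^{m-1}$. So the span of $\mathcal D_m$ contains all pairs $(\ell^m,0)$ and $(0,\ell^{m-1})$, and $\mathcal D_m$ lies in no hyperplane. By Proposition~\ref{pencil}, its codimension is
\[
\gamma_N=\binom{N+m-1}{m}+\binom{N+m-2}{m-1}-1-Nm^2+2m(m-1).
\]
For $m=2$ this is $\binom{N-2}2$, which is at least $N$ when $N\ge6$. For $m\ge3$ we have $\gamma_3=0$ and, when $N\ge3$,
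\[
\gamma_{N+1}-\gamma_N\ge\binom{m+2}3+\binom{m+1}3-m^2=\sum_{i<m}i^2\ge5 .
\]
So $\gamma_N\ge N$ when $N\ge4$. Since $[G'_s:Q'_s]\in\mathcal D_m$, it follows that $[G'_s:Q'_s]=[G_r:Q_r]$ for some state $r$.

\emph{Step 4: $r=s$.} We have shown that $\varphi'_s-\lambda w_s=\varphi_r-\lambda w_r$. By (\ref{grad}),
\[
p'_{st}-\lambda\delta_{st}=p_{rt}-\lambda\delta_{rt}
\]
for $t\ge2$. This also holds for $t=1$, because both sides have sum $1-\lambda$ over all $t$. If $r\ne s$, the choice $t=r$ gives $p'_{sr}=p_{rr}-\lambda<0$, which is impossible. Hence $\varphi'_s=\varphi_s$ for every $s$, and Proposition~\ref{pencil}(a) completes the proof.
\end{proof}

\begin{corollary}
Under the hypotheses of Theorem~\ref{one}, the two games have the same value vector at all discount factors near $\beta$.
\end{corollary}

\begin{proof}
An entry $f$ of $x'_s$ or $y'_s$ is a nonzero rational form of degree $m-1$. If it vanished at the solution of (\ref{shap}), it would vanish on $Z$. Then $(f,0)^T$ would be a combination of the columns of $M$, which is impossible in degree $m-1$. So $\Gamma'$ is also completely mixed at $\beta$. Since $\varphi'_s=\varphi_s$, the nearby solutions of (\ref{shap}) for $\Gamma$ are solutions for $\Gamma'$.
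\end{proof}

\subsection{Real games and a single decoupled polynomial}

We now let $\beta$ vary and observe only $v_1(\beta)$. The first task is to recover the eliminated variables $w_2,\dots,w_N$ from the relation between $\lambda$ and $u$.

Let $M$ now denote the $3\times N$ matrix with columns
\[
M_s=(F_s,\ w_sQ_s,\ Q_s)^T .
\]
Let $C\subset\PP^{N-1}$ be the scheme defined by its $3\times3$ minors, so that $C=\PP^1$ if $N=2$.

\begin{lemma}\label{geom}
Let $A$ be a general tuple of pencils with all $m_s\ge2$.
\begin{enumerate}
\item[(a)] $C$ is a smooth irreducible curve, $M$ has rank two along $C$, and $H^0(C,\mathcal O(1))=S_1$. The equations {\rm(\ref{sys})} define rational functions $\lambda,u$ on $C$.
\item[(b)] The divisor of $w_0$ on $C$ is the part of the polar divisor of $u$ at which $\lambda$ is finite.
\item[(c)] The function $\lambda$ is not constant, and $\lambda,u$ generate the function field of $C$.
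\item[(d)] If $F',H'\in S_k$ and $Q'\in S_{k-1}$ satisfy $F'=\lambda H'+uw_0Q'$ on $C$, then $(F',H',Q')^T=\sum_th_tM_t$ with $h_t\in S_{k-m_t}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ be the $\PP^2$-bundle over $\PP^{N-1}$ with coordinates $(w;a,b,c)$, taken modulo the scalings $(\tau w;\tau'a,\tau'b,\tau\tau'c)$. Define $\widetilde C\subset X$ by
\begin{equation}\label{hom}
aF_s(w)=(bw_s+c)Q_s(w),\qquad s=1,\dots,N ,
\end{equation}
so that $\lambda=b/a$ and $u=c/(aw_0)$. By Lemma~\ref{trans}, the part of $\widetilde C$ where $a\ne0$ is smooth of dimension one and avoids the locus $w_0=c=0$, which has dimension $N-1$.

For a nonempty set $T$ of states, let $\Lambda_T\subset\PP^{N-1}$ be the subspace where the $w_s$, $s\in T$, are all equal. Its dimension is $N-|T|$. Lemma~\ref{trans} gives the following fact.
\begin{quote}
$(*)$ On $\Lambda_T$, the forms $Q_s$ with $s\notin T$ meet transversally in finitely many points. At these points $w_0\ne0$, and $Q_s\ne0$ for $s\in T$.
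\end{quote}
In particular the $Q_s$ have no common zero. Hence at a point of $\widetilde C$ with $a=0$ we may take $b=1$, and the set $T=\{s:w_s+c=0\}$ is nonempty. The point $w$ is one of those in $(*)$. Near it, the equations (\ref{hom}) restricted to $a=0$ are, up to units, $w_s+c$ for $s\in T$ and $Q_s$ for $s\notin T$. By $(*)$ these are local coordinates on $a=0$. So $\widetilde C$ is smooth of dimension one here too, and it is transverse to $a=0$. It is nonempty, since it contains the point $w=(1,0,\dots,0)$, $(a,b,c)=(0,1,0)$, where $\lambda$ has a pole.

The image of $\widetilde C$ in $\PP^{N-1}$ is $C$. For $N\ge3$, Lemma~\ref{CM}(a) shows that the coordinate ring defined by the minors is Cohen--Macaulay of dimension two. Hence $C$ is a connected curve and $H^0(C,\mathcal O(1))$ is the linear part of that ring. This part is $S_1$, because the minors have degree greater than one. For $N=2$ these facts are trivial.

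The fibres of $\widetilde C\to C$ are projective spaces, so $\widetilde C$ is connected, and therefore irreducible. No fibre can then have positive dimension. Thus $M$ has rank two along $C$, its left kernel is a line bundle on $C$, and $\widetilde C\to C$ is an isomorphism. This proves (a).

Part (b) follows because $\lambda$ is finite exactly where $a\ne0$, and $ac\ne0$ wherever $w_0=0$.

For (c), add $\ell J$ to every $A_s$, where $\ell\in S_1$. This leaves $C$ and $\lambda$ unchanged and replaces $u$ by $u+\ell/w_0$. The functions $w_t/w_0$ generate $\CC(C)$, so $u+\ell/w_0$ is a primitive element over $\CC(\lambda)$ for general $\ell$. The constructible set of tuples satisfying (c) is therefore dense, and it contains a nonempty open set.

For $N\ge3$, part (d) is Lemma~\ref{CM}(b). For $N=2$, the matrix $M$ has rank two on $\CC^2\setminus\{0\}$. The coefficients $h_1,h_2$ are therefore regular on that set, so they are polynomials.
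\end{proof}

Let $g(\lambda,u)$ be the irreducible equation of the plane image of $C$, defined up to a scalar. It vanishes at every solution of (\ref{sys}) with $w_0=1$. After the substitution $\lambda=1/\beta$, it gives the irreducible factor of the decoupled polynomial $g_1$ of \cite{AEFM} that vanishes on the value.

Call a format \emph{balanced} in either of two cases:
\begin{itemize}
\item all $m_s\ge3$, and $m_r<m_s+m_t$ for any three distinct states $r,s,t$;
\item all $m_s=2$, and $N\ge3$.
\end{itemize}
Every format $(m,\dots,m)$ with $m\ge2$ is balanced, apart from $(2,2)$.

\begin{lemma}\label{torelli}
Let $A$ be a general tuple of balanced format. Let $A'$ be a general tuple of any format with $N'\ge2$ and all $m'_s\ge2$. (Generality is required of each tuple separately.) If $g'=g$, then $N'=N$ and, after the states $2,\dots,N$ of $A'$ are relabelled, $m'_s=m_s$ and $\varphi'_s=\varphi_s$ for all $s$.
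\end{lemma}

\begin{proof}
By Lemma~\ref{geom}(a) and (c), we can identify $C'$ with $C$ so that the functions $\lambda,u$ agree. By (b), the divisors of $w_0$ and $w'_0$ agree. By (a), the functions with poles bounded by this divisor form the space $S_1/w_0$, and also the space $S'_1/w'_0$. Thus $N'=N$, and we can identify $S'$ with $S$ so that $w'_0=w_0$ and each $w'_s$ is a linear form in $w$.

By (d), the columns of each of $M,M'$ are combinations of the columns of the other. In particular $(Q'_1,\dots,Q'_N)=(Q_1,\dots,Q_N)$ as ideals. Both sequences are regular, having no common zero, so both generate this ideal minimally.

Fix $s$, put $\ell=w'_s$, and write $M'_s=\sum_th_tM_t$. By minimality, some $h_r$ is a nonzero constant, and then $m'_s=m_r$. Comparing the last two rows gives
\begin{equation}\label{syz}
\sum_th_t(w_t-\ell)Q_t=0 .
\end{equation}
We claim that $\ell=w_r$ and that $h_t=0$ for $t\ne r$.

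Suppose first that all $m_t\ge3$. By regularity, (\ref{syz}) puts $w_r-\ell$ in the ideal generated by the $Q_t$, $t\ne r$. That ideal contains no nonzero linear form, so $\ell=w_r$. Now (\ref{syz}) is a relation of degree $m_r$ among the forms $(w_t-w_r)Q_t$, $t\ne r$. By $(*)$, these $N-1$ forms have finitely many common zeros, so they are a regular sequence. Their relations are generated by the Koszul relations, which have degrees $m_t+m_{t'}>m_r$. Hence $h_t=0$ for $t\ne r$.

Suppose next that all $m_t=2$. Then all $h_t$ are constants and $Q_1,\dots,Q_N$ is a general basis of $S_1$. Write $w_t=\sum_j\omega_{tj}Q_j$ and $\ell=\sum_j\ell_jQ_j$. Here $\omega_{1j}=0$ and the other $\omega_{tj}$ are general. By (\ref{syz}), the matrix with entries $h_t(\omega_{tj}-\ell_j)$ is skew-symmetric. Let $T=\{t:h_t\ne0\}$.

If some $j$ lies outside $T$, then $\omega_{tj}=\ell_j$ for all $t\in T$, which forces $|T|=1$. If $T$ contains every state, then $\ell_j=\omega_{jj}$ for all $j$. With $d_{tj}=\omega_{tj}-\omega_{jj}$ we get $h_td_{tj}=-h_jd_{jt}$, and so
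\[
d_{12}d_{23}d_{31}=-d_{21}d_{32}d_{13}.
\]
This fails for general $\omega$, since the $d_{tj}$ with $t\ne j$ are independent coordinates. Hence $T=\{r\}$, and (\ref{syz}) gives $\ell=w_r$.

Thus $w'_s=w_r$ and $M'_s=h_rM_r$. The forms $w'_s$ are distinct and $w'_1=0$, so $s\mapsto r$ is a permutation fixing $1$. It is the required relabelling.
\end{proof}

The next theorem drops the assumption that the second game is general or completely mixed.

\begin{theorem}\label{curve}
Let $\Gamma$ be a general game of balanced format $(m_1,\dots,m_N)$. Let $\Gamma'$ be any game with $N$ states and at most $m_s$ actions for each player in state $s$. Suppose that $v'_1(\beta)=v_1(\beta)$ for infinitely many $\beta$ at which $\Gamma$ is completely mixed. Then, after its states $2,\dots,N$ are relabelled, $\Gamma'$ has the same format as $\Gamma$ and $\varphi'_s=\varphi_s$ for all $s$. Furthermore:
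\begin{enumerate}
\item[(a)] If $N\ne3$, or if all $m_s=2$, then $\Gamma'$ is equivalent to $\Gamma$.
\item[(b)] If $N=3$ and all $m_s\ge3$, then $\Gamma'$ lies in one of at most $\prod_s\nu(m_s)$ equivalence classes. For each $\beta$ at which $\Gamma$ is completely mixed, some game of the same format has the same value vector near $\beta$ and is not equivalent to $\Gamma$, even after states $2$ and $3$ are exchanged.
\end{enumerate}
\end{theorem}

\begin{proof}
Call a tuple \emph{transcendental} if its $n$ coordinates are algebraically independent over $\QQ$. Such tuples satisfy all our generality conditions. By the Tarski--Seidenberg theorem, the games $\Gamma$ for which the first assertion fails form a semialgebraic set defined over $\QQ$. If this set has no transcendental point, it lies in a hypersurface defined over $\QQ$. So for the first assertion we may assume that the tuple $A$ of $\Gamma$ is transcendental.

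Let $\mathcal D=\prod_s\mathcal D_{m_s}$ and $\delta(A)=([F_s:Q_s])_s$. This is a generic point of $\mathcal D$ over $\QQ$. Normalize one coefficient of $g$ to be $1$, and let $\KK_g$ be the field generated by its coefficients. Since $\delta(A)$ determines $g$, we have $\KK_g\subset\QQ(\delta(A))$. An automorphism of $\CC$ over $\KK_g$ takes $A$ to a transcendental tuple with the same $g$. By Lemma~\ref{torelli}, $\delta(A)$ has a finite orbit under such automorphisms, so it is algebraic over $\KK_g$. Therefore
\begin{equation}\label{trdeg}
\operatorname{trdeg}_{\QQ}\KK_g=\dim\mathcal D .
\end{equation}

Let $\KK$ be the field generated by the data of both games. The discount factors in the hypothesis form an infinite semialgebraic set, which contains an interval. Choose one that is transcendental over $\KK$. Let $(u,w')$ be the solution of (\ref{shap}) for $\Gamma'$, and choose kernels $A'_s$ there, of sizes $k_s\le m_s$. Put
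\[
\delta'=\big([w_0^{m_s-k_s}F'_s:w_0^{m_s-k_s}Q'_s]\big)_s,\qquad \KK'=\QQ(\delta')\subset\KK .
\]
Then $\delta'\in\mathcal D$. Indeed, in bases that turn $J$ into the matrix unit in position $(1,1)$, the forms $F'_s,Q'_s$ are a determinant and its $(1,1)$ cofactor. Appending a diagonal block $w_0\Id$ multiplies both by a power of $w_0$.

The equations $\varphi'_s(w)=u+\lambda w_s$, with $w_0=1$, are defined over $\KK'(\lambda)$. By (\ref{grad}), their linearization at $(u,w')$ is
\[
\sum_tp'_{st}\dot w_t-\lambda\dot w_s=\dot u,\qquad \dot w_1=0 .
\]
Since $(p'_{st})$ is stochastic and $\lambda>1$, this forces $\dot w$ to be a multiple of $\one$, and then $\dot w=0$ and $\dot u=0$. The solution is thus nonsingular, and $u$ is algebraic over $\KK'(\lambda)$.

On the other hand, $u=v_1(\beta)$, so $(\lambda,u)$ is a generic point over $\KK$ of the curve $g=0$. Hence $g$ divides a nonzero polynomial with coefficients in $\KK'$, and the coefficients of $g$ are algebraic over $\KK'$. By (\ref{trdeg}), $\delta'$ is a generic point of $\mathcal D$ over $\QQ$.

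Some automorphism of $\CC$ therefore takes $\delta(A)$ to $\delta'$. It takes $A$ to a transcendental tuple $A''$ with $\delta(A'')=\delta'$. The forms $F''_s,Q''_s$ are coprime, so $k_s=m_s$. The irreducible polynomial $g''$ has coefficients in $\KK'$ and vanishes at $(\lambda,u)$, so $g''=g$. Since $\varphi''_s=\varphi'_s$, Lemma~\ref{torelli} proves the first assertion.

Part (a) and the bound in (b) now follow from Proposition~\ref{pencil}, because $\nu(2)=1$.

It remains to construct the second game in (b). By Proposition~\ref{pencil}(b), there is a real pencil $A'_1$ with $\varphi'_1=\varphi_1$ that is not equivalent to $A_1$. Its coefficients need not be probabilities, but a remixing corrects this. Evaluate $\xi',\eta'$ at the solution $w$ of (\ref{shap}) for $\Gamma$, and for $\epsilon>0$ put
\[
U=\one\xi'^T+\epsilon(\Id-J/m_1),\qquad V=\eta'\one^T+\epsilon(\Id-J/m_1).
\]
These matrices are invertible and define a remixing, after which both vectors $\xi,\eta$ equal $\one/m_1$ at $w$. By (\ref{diff}) and (\ref{grad}), the coefficient of $w_t$ in $UA'_1V$ tends to $p_{1t}J$ as $\epsilon\to0$, for $t=2,3$. Since $p_{11},p_{12},p_{13}$ are positive, replacing $A_1$ by $UA'_1V$ gives a stochastic game when $\epsilon$ is small. Its pencils are completely mixed near $w$ and have the same functions $\varphi_s$, so it has the same value vector near $\beta$. An equivalence with $\Gamma$ after exchanging states $2$ and $3$ would make $\varphi_1$ symmetric in $w_2,w_3$, which is false for general $A_1$.
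\end{proof}

\begin{corollary}
In Theorem~\ref{curve} it suffices to assume that $v'_1=v_1$, and that $\Gamma$ is completely mixed,
\begin{enumerate}
\item[(i)] at one transcendental discount factor, if both games have data in $\mathbb F$; or
\item[(ii)] at $n+1$ discount factors algebraically independent over the data of $\Gamma$.
\end{enumerate}
\end{corollary}

\begin{proof}
In both cases one of these discount factors is transcendental over the field $\KK$ generated by both games. In (ii) this is because $\Gamma'$ has at most $n$ free data. The set of discount factors with the two properties is semialgebraic over $\KK$, so its isolated points are algebraic over $\KK$. It is therefore infinite.
\end{proof}

\begin{remark}
{\rm For $N=3$ the triangle inequality cannot be dropped. Suppose that $m_r\ge m_s+m_t$, and add to the column $M_r$ the vector
\[
h\,\big[(w_t-w_r)Q_tM_s-(w_s-w_r)Q_sM_t\big],\qquad h\in S_{m_r-m_s-m_t}.
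\]
The result again has the form $(F,w_rQ,Q)^T$, and the solutions of (\ref{sys}) are unchanged. For $N=3$ the map $A_r\mapsto[F_r:Q_r]$ is a submersion into $\PP(S_{m_r}\oplus S_{m_r-1})$ at a general pencil. So every small real $h$ is realized by a nearby game. This gives a continuum of inequivalent games with the same value vector near a given $\beta$ at which $\Gamma$ is completely mixed.}
\end{remark}

\section{Limiting average stochastic games with rational data}

We turn to the limiting average criterion, whose value is $\lim_{\beta\to1}\mathbf v(\beta)$ by Mertens and Neyman \cite{MN}. Suppose that all transition probabilities are positive. The solution $(u,w)$ of (\ref{shap}) is a semialgebraic function of $\beta$ \cite{BK}, and it is bounded by (\ref{span}). So it has a limit $(u^*,w^*)$ as $\beta\to1$, and
\begin{equation}\label{erg}
\val A_s(w^*)=u^*+w^*_s,\qquad s=1,\dots,N .
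\end{equation}
Here $u^*$ is the limiting average value of every state, and the $w^*_s$ are the \emph{relative values}. Although (\ref{erg}) retains only these $N$ numbers from the expansion of $\mathbf v(\beta)$ at $\beta=1$, they suffice for the following result.

\begin{theorem}\label{avg}
Let $N\ge4$ and $m\ge3$, or $N\ge6$ and $m=2$. There is a thin set with the following property. Let $\Gamma$ be a rational game of format $(m,\dots,m)$ outside this set, with positive transitions and with all $A_s(w^*)$ completely mixed. Let $\Gamma'$ be any rational game with $N$ states and at most $m$ actions for each player in each state. If $(u^*,w^*)$ also solves the equations {\rm(\ref{erg})} of $\Gamma'$, then $\Gamma'$ is equivalent to $\Gamma$. In particular this holds if $\mathbf v'(\beta)-\mathbf v(\beta)=o(1-\beta)$ as $\beta\to1$.
\end{theorem}

\begin{proof}
Equation (\ref{erg}) is (\ref{shap}) with $\lambda=1$. Steps 1--3 in the proof of Theorem~\ref{one} apply without change to $\lambda=1$, and by (\ref{span}) there is again an open set of completely mixed games. Step 4 needs $p_{rr}<\lambda$, which still holds because the transitions of $\Gamma$ are positive. For the last assertion, the solutions of (\ref{shap}) for the two games have the same limit, and $\val$ is continuous.
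\end{proof}

\section{Conclusions and examples}

Over $\mathbb F$, where the ordered field property holds, a value vector is just $N$ numbers of the ground field. Over $\QQ$, under the hypotheses of Theorem~\ref{one}, the same vector determines the game up to equivalence. Theorem~\ref{curve} shows, in the formats of its part (a), that the elimination leading to a decoupled polynomial also loses nothing beyond equivalence and the names of the states. For a general game that is not completely mixed, the theorems apply to the subgame formed by its Shapley--Snow kernels, provided that this subgame has one of the stated formats.

We have not decided whether the bounds on $N$ in Theorem~\ref{one} are best possible. Nor do we know what the single number $v_1(\beta)$ determines when $\beta$ is rational. It does not determine the equivalence class, since adding $\sum_t\theta_tP(s,t)-\lambda\theta_sJ$ to each $R(s)$, with $\theta_1=0$, translates $w$ and fixes $u$.

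We close with two examples. The first makes the recovery explicit, and the second exhibits the ambiguity.

\medskip\noindent{\bf Example 1:}
Take a general game of format $(3,3)$, the format of the examples in \cite{AEFM}. Here $C$ is the line with coordinate $w=w_2/w_0$, and
\[
v_1=\varphi_1(w),\qquad \beta=\frac{w}{\varphi_2(w)-\varphi_1(w)} .
\]
Suppose that only $g$ is given, and parametrize the rational curve $g=0$ birationally. The function $v_1$ has one pole with $\beta\ne0$. This is the point $w=\infty$, and it fixes $w$ up to an affine change. The other two poles are the zeros of $Q_1$. At each of them $w=-\beta v_1$, which fixes $w$ completely. Then $\varphi_1=v_1$ and $\varphi_2=v_1+w/\beta$, and Proposition~\ref{pencil} determines the pencils.

\medskip\noindent{\bf Example 2:}
Let $e=(1,-1,0)^T$ and $f=(1,1,-2)^T$. For linear forms $a_i,b_i,c_i$, consider the pencil
\[
A_1=a_0J+a_1e\one^T+b_1\one e^T+c_1ee^T+a_2f\one^T+b_2\one f^T+c_2ff^T .
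\]
Solving $A_1\eta=\varphi_1\one$ gives
\[
e^T\eta=-\frac{a_1}{c_1},\qquad f^T\eta=-\frac{a_2}{c_2},\qquad
\varphi_1=a_0-\frac{a_1b_1}{c_1}-\frac{a_2b_2}{c_2},
\]
and the formulas for $\xi$ have $b_i$ in place of $a_i$. So exchanging $a_2$ with $b_2$ does not affect $\varphi_1$. Take $N=3$ and
\[
a_0=\frac{w_2+w_3}3,\quad a_1=a_2=\frac{w_2}{40},\quad b_1=b_2=\frac{w_3}{40},\quad c_1=w_0,\quad c_2=w_0+\frac{w_2}{40}.
\]
Before and after the exchange, all transition probabilities from state $1$ are at least $1/12$, and $\val R(1)=0$. Give states $2$ and $3$ any data with transition probabilities at least $1/12$ and $|\val R(s)|\le1/12$. By (\ref{span}) we have $|w_t|\le2$. So all $|a_i/c_i|$ and $|b_i/c_i|$ are at most $1/19$, and state $1$ is completely mixed in both games. The two games therefore have the same value vector at every discount factor.

They are not equivalent. In the first game $\eta$ does not depend on $w_3$, while in the second both $\xi$ and $\eta$ depend on both $w_2$ and $w_3$. For pencils of this special shape the exchange is available for every $N\ge3$. Theorem~\ref{curve} shows that with $3\times3$ actions such an ambiguity is exceptional when $N\ge4$ and is the rule when $N=3$.

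\begin{thebibliography}{99}

\bibitem{ACGH} E. Arbarello, M. Cornalba, P. Griffiths and J. Harris, {\em Geometry of Algebraic Curves, Vol.~I}, Springer, 1985.

\bibitem{AC} A. Asadi and K. Chatterjee, {\em Values of absorbing recursive games express all real algebraic numbers}, arXiv:2609.11583.

\bibitem{AOB} L. Attia and M. Oliu-Barton, {\em Shapley--Snow kernels, multiparameter eigenvalue problems and stochastic games}, arXiv:1810.08798.

\bibitem{AEFM} K. Avrachenkov, V. Ejov, J. A. Filar and A. Moghaddam, {\em Ordered field property for zero-sum stochastic games}, arXiv:1712.05498.

\bibitem{Batra} N. Batra, {\em From optimal actions to world models: identifiability of transition kernels in discounted MDPs}, arXiv:2608.07301.

\bibitem{Beau} A. Beauville, {\em Determinantal hypersurfaces}, Michigan Math. J., 48 (2000), pp.~39--64.

\bibitem{BK} T. Bewley and E. Kohlberg, {\em The asymptotic theory of stochastic games}, Math. Oper. Res., 1 (1976), pp.~197--208.

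\bibitem{CCS} H. Cao, S. N. Cohen and \L. Szpruch, {\em Identifiability in inverse reinforcement learning}, in Advances in Neural Information Processing Systems 34, 2021.

\bibitem{CC} L. Chiantini and C. Ciliberto, {\em Weakly defective varieties}, Trans. Amer. Math. Soc., 354 (2002), pp.~151--178.

\bibitem{Eis} D. Eisenbud, {\em Commutative Algebra with a View Toward Algebraic Geometry}, Springer, 1995.

\bibitem{Fef} C. Fefferman, {\em Reconstructing a neural net from its output}, Rev. Mat. Iberoamericana, 10 (1994), pp.~507--555.

\bibitem{HKLMT} K. A. Hansen, M. Kouck\'y, N. Lauritzen, P. B. Miltersen and E. Tsigaridas, {\em Exact algorithms for solving stochastic games}, arXiv:1202.3898.

\bibitem{Kalman} R. E. Kalman, {\em Mathematical description of linear dynamical systems}, J. SIAM Control Ser.~A, 1 (1963), pp.~152--192.

\bibitem{Kap} I. Kaplansky, {\em A contribution to von Neumann's theory of games}, Ann. of Math., 46 (1945), pp.~474--479.

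\bibitem{KV} D. Kerner and V. Vinnikov, {\em Determinantal representations of singular hypersurfaces in $\PP^n$}, arXiv:0906.3012.

\bibitem{LSS} E. Lehrer, E. Solan and O. N. Solan, {\em The value functions of Markov decision processes}, arXiv:1511.02377.

\bibitem{Let} A. Letcher, M. Fellows, A. D. Goldie, J. Richens, J. N. Foerster and O. Richardson, {\em Inverting the Bellman equation: from $Q$-values to world models}, arXiv:2606.21173.

\bibitem{MN} J.-F. Mertens and A. Neyman, {\em Stochastic games}, Internat. J. Game Theory, 10 (1981), pp.~53--66.

\bibitem{vN} J. von Neumann, {\em Zur Theorie der Gesellschaftsspiele}, Math. Ann., 100 (1928), pp.~295--320.

\bibitem{OB} M. Oliu-Barton, {\em New algorithms for solving zero-sum stochastic games}, Math. Oper. Res., 46 (2021), pp.~255--267.

\bibitem{RF} T. E. S. Raghavan and J. A. Filar, {\em Algorithms for stochastic games: a survey}, Z. Oper. Res., 35 (1991), pp.~437--472.

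\bibitem{RV} Z. Reichstein and A. Vistoli, {\em On the dimension of the locus of determinantal hypersurfaces}, arXiv:1602.08623.

\bibitem{Serre} J.-P. Serre, {\em Topics in Galois Theory}, Jones and Bartlett, 1992.

\bibitem{Shapley} L. S. Shapley, {\em Stochastic games}, Proc. Nat. Acad. Sci. USA, 39 (1953), pp.~1095--1100.

\bibitem{SS} L. S. Shapley and R. N. Snow, {\em Basic solutions of discrete games}, Ann. of Math. Stud., 24 (1950), pp.~27--35.

\bibitem{SCFV} W. W. Szczechla, S. A. Connell, J. A. Filar and O. J. Vrieze, {\em On the Puiseux series expansion of the limit discount equation of stochastic games}, SIAM J. Control Optim., 35 (1997), pp.~860--875.

\bibitem{Weyl} H. Weyl, {\em Elementary proof of a minimax theorem due to von Neumann}, Ann. of Math. Stud., 24 (1950), pp.~19--25.

\end{thebibliography}
\end{document}
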